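\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\title{A first-moment proof of the oracle inequalities for the generalized Dantzig estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Lounici's sparsity oracle inequalities for the Dantzig estimator with a convex Lipschitz loss. We subtract a multiple of the $l_1$ norm inside the supremum of the empirical process. The mean of the supremum is then so small that Markov's inequality can take the place of Talagrand's. The resulting bounds have smaller constants and no remainder terms. For the Huber loss, the same lemma yields the sup-norm rate and sign recovery over a wider range of sparsity.
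\end{abstract}

\section{Introduction}

Let $Z=(X,Y)$ have law $P$ on $\mathcal X\times\mathcal Y$, and let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $Z$. Write $Ph=\E h(Z)$ and $P_nh=\frac1n\sum_{i}h(Z_i)$. The norms of $L_2$ and $L_\infty$ for the law $P^X$ of $X$ are $\|\cdot\|$ and $\|\cdot\|_\infty$, and the $l_p$ norm of a vector is $|\cdot|_p$. We are given $M\ge2$ functions $f_1,\dots,f_M$ on $\mathcal X$ with $\|f_j\|=1$ and $\|f_j\|_\infty\le L$. After discarding a null set, $|f_j|\le L$ everywhere. For $\theta\in\R^M$, put $f_\theta=\sum_j\theta_jf_j$, let $J(\theta)$ be the support of $\theta$, and let $\theta_J$ be $\theta$ with its coordinates outside $J$ set to zero.

The loss at $z=(x,y)$ is $Q(z,\theta)=\gamma(y,f_\theta(x))$, where each $\gamma(y,\cdot)$ is convex and differentiable and $0<\|\partial_u\gamma\|_\infty<\infty$. The empirical risk is $\hat R_n(\theta)=P_nQ(\cdot,\theta)$. For a target vector $\theta^*$, set
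\[
\Ec(\theta)=\E\big(Q(Z,\theta)-Q(Z,\theta^*)\big),\qquad
\Ec_n(\theta)=\hat R_n(\theta)-\hat R_n(\theta^*).
\]
We suppose throughout that $\theta^*$ minimizes the risk, that is, $\Ec\ge0$ on $\R^M$, and that $|J(\theta^*)|\le s$ for an integer $s\ge1$. As $\nabla Q$ is bounded, we may differentiate under the expectation, so $\E\nabla Q(Z,\theta^*)=0$. Given $r>0$ and a convex set $\Theta$, the generalized Dantzig estimators of Lounici \cite{L} are the solutions of
\begin{equation}\label{dantzig}
\min_{\theta\in\Theta}|\theta|_1\quad\text{subject to}\quad|\nabla\hat R_n(\theta)|_\infty\le r .
\end{equation}
They form a set $\hat\Theta$.

Cand\`es and Tao \cite{CT} introduced this procedure for the quadratic loss, and Bickel et al.\ \cite{BRT} analysed it under the Restricted Eigenvalue assumption. Lounici \cite[Theorem 1]{L} proved oracle inequalities for Lipschitz losses. His proof uses symmetrization, contraction, a maximal inequality derived from Bernstein's inequality, Bousquet's form of Talagrand's inequality, and peeling over three ranges of radii.

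Two ways of shortening such proofs are known. Van de Geer \cite{G07,G08,G12} replaced peeling by a convexity argument, while keeping a concentration inequality for suprema. We use her argument. Nishiyama \cite{N} also applied it to Dantzig estimators, for $C^2$ losses and with the curvature of the empirical risk taken as a hypothesis. Belloni and Chernozhukov \cite{BC} and Lecu\'e and Rigollet \cite{LR} avoided concentration inequalities for suprema by applying contraction to exponential moments; see also Kanade et al.\ \cite{KRV}. This rests on the harder form of the contraction theorem, for a convex function of the supremum \cite[Theorem 4.12]{LT}. The elementary bounded differences inequality is not a substitute here, since it loses a factor $L$, which may be as large as $\sqrt{n/\log M}$.

Our proof needs neither concentration of suprema nor this form of contraction, and it quotes no result on empirical processes. We bound the mean of one nonnegative random variable and apply Markov's inequality. Because only means are compared, symmetrization and contraction reduce to a single three-line computation. The same bound shows that $\theta^*$ is feasible in \eqref{dantzig}. The simplification lies in this arrangement, and its ingredients have antecedents. Meir and Zhang \cite{MZ} proved contraction in expectation with an arbitrary additive term, by the exchange of indices that we use in Lemma \ref{compare}. Liang et al.\ \cite{LRS} and Foster et al.\ \cite{FRS} studied suprema with a negative offset. Panchenko \cite[Lemma 1]{P} transferred tail bounds by comparing means of positive parts.

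Section 2 contains the whole proof of the oracle inequalities. The later sections recover the applications given in \cite{L}: the Huber and logistic losses in Section 3, the sup-norm rate in Section 4, and sign concentration in Section 5.

\section{Oracle inequalities for the excess risk and the $l_1$ error}

Put $\delta=\sqrt{(\log M)/n}$. The four assumptions below are implied by Assumptions 1--4 of \cite{L}. The first is the Restricted Eigenvalue assumption.

\begin{assum}\label{RE}
There is $\zeta(s)>0$ such that $\|f_v\|\ge\zeta(s)|v_J|_2$ whenever $|J|\le s$ and $|v_{J^c}|_1\le|v_J|_1$.
\end{assum}

The next two fix the parameter set and impose a margin condition on it.

\begin{assum}\label{bounded}
For some $K>0$, $\Theta=\{\theta:\|f_\theta\|_\infty\le K\}$ and $\theta^*\in\Theta$.
\end{assum}

\begin{assum}\label{margin}
There are $c>0$ and $\kappa>1$ such that $\|f_\theta-f_{\theta^*}\|\le c\,\Ec(\theta)^{1/\kappa}$ for all $\theta\in\Theta$.
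\end{assum}

The last one bounds the sample size from below.

\begin{assum}\label{size}
$L\delta\le1$.
\end{assum}

\begin{theo}\label{main}
Suppose that Assumptions \ref{RE}--\ref{size} hold and that $r\ge29\|\partial_u\gamma\|_\infty\delta$. With probability at least $1-2M^{-10}$, the set $\hat\Theta$ is nonempty and every $\hat\theta\in\hat\Theta$ satisfies
\begin{equation}\label{oracle}
\Ec(\hat\theta)\le\left(\frac{2c\sqrt s}{\zeta(s)}\right)^{\frac{\kappa}{\kappa-1}}(2r)^{\frac{\kappa}{\kappa-1}},
\qquad
|\hat\theta-\theta^*|_1\le\left(\frac{2c\sqrt s}{\zeta(s)}\right)^{\frac{\kappa}{\kappa-1}}(2r)^{\frac1{\kappa-1}} .
\end{equation}
\end{theo}

This contains Theorem 1 of \cite{L}. The choice made there is
\[
r=6\|\partial_u\gamma\|_\infty\big(4\sqrt2\,L\delta^2+2\sqrt6\,\delta\big),
\]
which is admissible since $12\sqrt6>29$. The bounds stated there are \eqref{oracle} with $2r$ replaced by $(1+2K)r$, where $K\ge1$, and with positive remainder terms added. The failure probability allowed there exceeds $M^{-1}$.

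\begin{proof}
Let $b=2c\sqrt s/\zeta(s)$ and let $A>0$ solve $A=b(2rA)^{1/\kappa}$. The two bounds in \eqref{oracle} are $2rA$ and $A$. Apply Lemma \ref{dev} below, with $D=\|\partial_u\gamma\|_\infty$, to the two families
\[
h_v(z)=Q(z,\theta^*+v)-Q(z,\theta^*)\quad\text{and}\quad
h_v(z)=\partial_u\gamma(y,f_{\theta^*}(x))f_v(x).
\]
For the second one, $(P-P_n)h_v=-\nabla\hat R_n(\theta^*)^Tv$. Hence, with probability at least $1-2M^{-10}$,
\begin{equation}\label{event}
\sup_{|\theta-\theta^*|_1\le A}\big(\Ec(\theta)-\Ec_n(\theta)\big)<rA
\qquad\text{and}\qquad|\nabla\hat R_n(\theta^*)|_\infty<r .
\end{equation}
We work on this event. The feasible set of \eqref{dantzig} contains $\theta^*$, and it is closed because a differentiable convex function has a continuous gradient. So $\hat\Theta\ne\emptyset$, and any $\hat\theta\in\hat\Theta$ has $|\hat\theta|_1\le|\theta^*|_1$.

Let $t$ be the largest number in $(0,1]$ for which $v=t(\hat\theta-\theta^*)$ satisfies $|v|_1\le A$, and put $\theta=\theta^*+v$. By convexity, $\theta\in\Theta$, $|\theta|_1\le|\theta^*|_1$ and
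\[
\Ec_n(\theta)\le t\,\Ec_n(\hat\theta)\le\nabla\hat R_n(\hat\theta)^Tv\le rA .
\]
Thus $\Ec(\theta)<2rA$ by \eqref{event}. With $J=J(\theta^*)$, we also have $|v_{J^c}|_1=|\theta_{J^c}|_1\le|\theta^*|_1-|\theta_J|_1\le|v_J|_1$. Assumptions \ref{RE} and \ref{margin} now give
\[
|v|_1\le2\sqrt s\,|v_J|_2\le\frac{2\sqrt s}{\zeta(s)}\|f_v\|\le b\,\Ec(\theta)^{1/\kappa}<b(2rA)^{1/\kappa}=A .
\]
The inequality is strict, so $t=1$ and $\theta=\hat\theta$. This proves both bounds.
\end{proof}

It remains to prove the deviation bound. Fix $A,D>0$ and let $B=\{v\in\R^M:|v|_1\le A\}$. Consider measurable functions $h_v$, $v\in B$, such that
\begin{equation}\label{lip}
h_0=0,\qquad|h_v(z)-h_w(z)|\le D\,|f_v(x)-f_w(x)|
\end{equation}
for all $v,w\in B$ and all $z=(x,y)$. In the rest of this section, all suprema are over $B$. They are bounded, and measurable by continuity in the index. Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of the sample.

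\begin{lem}\label{dev}
Under \eqref{lip} and Assumption \ref{size}, with probability at least $1-M^{-10}$,
\[
\sup_v\,(P-P_n)h_v<29DA\delta .
\]
\end{lem}

\begin{proof}
Dividing $h_v$ by $D$, we may take $D=1$. Define
\[
S=\sup_v\big\{(P-P_n)h_v-26\delta|v|_1\big\}.
\]
The conclusion holds when $S<3A\delta$, and the choice $v=0$ shows that $S\ge0$. By Markov's inequality, it suffices to prove that $\E S\le3A\delta M^{-10}$.

Let $U_j=\frac1n\sum_i\epsilon_if_j(X_i)$. Lemma \ref{compare} below, with $a(v)=-26n\delta|v|_1$, gives
\[
\E S\le\E\sup_v\big\{2U^Tv-26\delta|v|_1\big\}=2A\,\E\big(|U|_\infty-13\delta\big)_+ .
\]
Since $|\delta f_j|\le1$, $\cosh u\le1+u^2$ on $[-1,1]$ and $n\delta^2=\log M$, we have
\[
\E e^{\pm n\delta U_j}=\big(\E\cosh(\delta f_j(X))\big)^n\le(1+\delta^2)^n\le M .
\]
Summing over $j$ and the two signs, $\E e^{n\delta|U|_\infty}\le2M^2$. Finally $u_+\le e^{n\delta u}/(n\delta)$ and $M\log M\ge2\log2>4/3$, so
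\[
\E S\le\frac{2A}{n\delta}\cdot2M^2\cdot M^{-13}=\frac{4A\delta}{M\log M}\,M^{-10}\le3A\delta M^{-10}.\qedhere
\]
\end{proof}

\begin{lem}\label{compare}
If \eqref{lip} holds with $D=1$, then for every continuous $a:B\to\R$,
\[
\E\sup_v\Big\{a(v)+\sum_{i=1}^n\big(Ph_v-h_v(Z_i)\big)\Big\}
\le\E\sup_v\Big\{a(v)+2\sum_{i=1}^n\epsilon_if_v(X_i)\Big\}.
\]
\end{lem}

\begin{proof}
First let $n=1$. Split the supremum in two, use $\sup\E\le\E\sup$ on the part containing $Ph_v$, and then apply \eqref{lip}:
\begin{align*}
\E\sup_v\{a(v)&+Ph_v-h_v(Z_1)\}\\
&\le\E\sup_v\{\tfrac12a(v)+h_v(Z_1)\}+\E\sup_w\{\tfrac12a(w)-h_w(Z_1)\}\\
&\le\E\sup_{v,w}\{\tfrac12a(v)+\tfrac12a(w)+|f_v(X_1)-f_w(X_1)|\}\\
&=\tfrac12\E\sup_v\{a(v)+2f_v(X_1)\}+\tfrac12\E\sup_w\{a(w)-2f_w(X_1)\}.
\end{align*}
The absolute value can be dropped because $v$ and $w$ may be exchanged. The last line is $\E\sup_v\{a(v)+2\epsilon_1f_v(X_1)\}$, as required.

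For general $n$, replace $Ph_v-h_v(Z_i)$ by $2\epsilon_if_v(X_i)$ for $i=1,\dots,n$ in turn. At step $i$, condition on $(Z_k,\epsilon_k)_{k\ne i}$ and absorb the other summands into $a$. By the case $n=1$, the expectation does not decrease.
\end{proof}

The proof of Theorem \ref{main} is now complete.

\section{Examples}

\subsection{The Huber loss}\label{huber}

Let $Y=f_{\theta^*}(X)+W$, with $W$ symmetric and independent of $X$. Fix $\alpha>0$ with $p_0=\Prob(|W|\le\alpha)>0$, and put $H=2K+\alpha$. The loss is $\gamma(y,u)=\phi(u-y)$, where $\phi(0)=0$ and $\phi'(u)=\max(-H,\min(u,H))$. By symmetry and Fubini's theorem,
\begin{equation}\label{psi}
\psi(u):=\E\phi'(u-W)=\int_0^u\Prob(|W-t|\le H)\,dt ,
\end{equation}
and $\Ec(\theta^*+v)=\E\int_0^{f_v(X)}\psi(u)\,du\ge0$. The integrand in \eqref{psi} is at least $p_0$ for $|t|\le2K$. Under Assumption \ref{bounded} we thus have $\Ec(\theta)\ge\frac12p_0\|f_\theta-f_{\theta^*}\|^2$ on $\Theta$, as in \cite[Lemma 4]{L}. So Theorem \ref{main} applies with $\kappa=2$ and $c^2=2/p_0$.

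\begin{cor}\label{corhuber}
Suppose that Assumptions \ref{RE}, \ref{bounded} and \ref{size} hold and that $r\ge29H\delta$. On the event \eqref{event}, of probability at least $1-2M^{-10}$, every $\hat\theta\in\hat\Theta$ satisfies
\[
\Ec(\hat\theta)\le\frac{32sr^2}{p_0\zeta(s)^2},\qquad|\hat\theta-\theta^*|_1\le\frac{16sr}{p_0\zeta(s)^2}.
\]
\end{cor}

\subsection{Losses of logistic type}

Let $Y\in\{0,1\}$ and $\Prob(Y=1\mid X)=\Phi'(f_{\theta^*}(X))$, where $\Phi$ is convex and twice differentiable, $0\le\Phi'\le1$, and $\tau=\frac12\inf_{|u|\le K}\Phi''(u)>0$. For $\gamma(y,u)=\Phi(u)-yu$,
\[
\Ec(\theta)=\int\big(\Phi(f_\theta)-\Phi(f_{\theta^*})-\Phi'(f_{\theta^*})(f_\theta-f_{\theta^*})\big)\,dP^X\ge0 .
\]
Under Assumption \ref{bounded}, Taylor's formula gives the margin condition with $\kappa=2$ and $c^2=1/\tau$, as in \cite[Lemma 5]{L}.

\begin{cor}
Suppose that Assumptions \ref{RE}, \ref{bounded} and \ref{size} hold and that $r\ge29\delta$. With probability at least $1-2M^{-10}$, every $\hat\theta\in\hat\Theta$ satisfies
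\[
\Ec(\hat\theta)\le\frac{16sr^2}{\tau\zeta(s)^2},\qquad|\hat\theta-\theta^*|_1\le\frac{8sr}{\tau\zeta(s)^2}.
\]
\end{cor}

\section{Rate in the sup-norm for the Huber loss}

We return to the model of Section \ref{huber}. Lounici obtains the sup-norm rate by controlling the empirical Hessian near $\theta^*$. We instead linearize the expected gradient, a classical device in $M$-estimation, and apply Lemma \ref{dev} again. Let $G_{jk}=\E f_j(X)f_k(X)$ and $p=\Prob(|W|\le H)$.

\begin{assum}\label{coh}
For some $\beta>1$, $|G_{jk}|\le1/(3\beta s)$ for all $j\ne k$.
\end{assum}

\begin{assum}\label{noise}
The distribution function of $W$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$.
\end{assum}

As observed in \cite[Lemma 2]{L08}, Assumption \ref{coh} implies Assumption \ref{RE} with $\zeta(s)^2=1-1/\beta$. Indeed, for $v$ and $J$ as in Assumption \ref{RE},
\[
\|f_v\|^2\ge v_J^TGv_J+2v_J^TGv_{J^c}\ge|v_J|_2^2-\frac{3|v_J|_1^2}{3\beta s}\ge\Big(1-\frac1\beta\Big)|v_J|_2^2 .
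\]
Set
\[
C_0=\frac{16\beta}{p_0(\beta-1)},\qquad
C_*=\frac1p\Big(2+\frac{C_0}{3\beta}+\Lambda LC_0^2\,sr\Big).
\]

\begin{theo}\label{sup}
Suppose that Assumptions \ref{bounded} and \ref{size}--\ref{noise} hold, with $K\ge1$ and $r\ge29H\delta$. With probability at least $1-3M^{-9}$, every $\hat\theta\in\hat\Theta$ satisfies $|\hat\theta-\theta^*|_\infty\le C_*r$.
\end{theo}

Theorem 2 of \cite{L} takes $\Lambda=1$, requires $s^2r\le1$, and gives the bound $C_4r$, where $pC_4\ge4+2C_1/(3\beta)+24L^3C_1^2$ for a constant $C_1\ge C_0$. In that case $C_*\le C_4$, so the result follows from ours. With the other constants fixed, $C_*$ remains bounded on the wider range $sr\le1$.

\begin{proof}
Write $\Delta=\hat\theta-\theta^*$. On the event \eqref{event}, Corollary \ref{corhuber} and the margin condition give
\[
|\Delta|_1\le C_0sr,\qquad\|f_\Delta\|^2\le4C_0sr^2/p_0\le C_0^2sr^2/4 .
\]
Since $\phi'$ is $1$-Lipschitz, Lemma \ref{dev} applies with $A=C_0sr$ and $D=L$ to each of the $2M$ families $h_v=\pm\big(\partial_jQ(\cdot,\theta^*+v)-\partial_jQ(\cdot,\theta^*)\big)$. Outside a further event of probability at most $2M^{-9}$, we obtain for all $\hat\theta\in\hat\Theta$
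\[
|\nabla\Ec(\hat\theta)|_\infty\le|\nabla\hat R_n(\hat\theta)-\nabla\hat R_n(\theta^*)|_\infty+29LC_0sr\delta\le2r+LC_0sr^2 .
\]
Next, $\partial_j\Ec(\hat\theta)=\int\psi(f_\Delta)f_j\,dP^X$, and $|\psi(u)-pu|\le\Lambda u^2$ by \eqref{psi} and Assumption \ref{noise}. Hence $|\nabla\Ec(\hat\theta)-pG\Delta|_\infty\le\Lambda L\|f_\Delta\|^2$. By Assumption \ref{coh},
\[
p|\Delta|_\infty\le p|G\Delta|_\infty+\frac{|\Delta|_1}{3\beta s}
\le2r+LC_0sr^2+\frac{\Lambda LC_0^2sr^2}{4}+\frac{C_0r}{3\beta}.
\]
As $C_0\ge16$, the right-hand side is at most $pC_*r$.
\end{proof}

\section{Sign concentration after thresholding}

For $\lambda>0$ and $\hat\theta\in\hat\Theta$, let $\tilde\theta_j=\hat\theta_j$ if $|\hat\theta_j|>\lambda$, and $\tilde\theta_j=0$ otherwise. The thresholding argument of \cite{L08,L} now applies; the threshold used in \cite[Theorem 3]{L} is $\lambda=C_4r$.

\begin{theo}
In the setting of Theorem \ref{sup}, let $\lambda\ge C_*r$ and suppose that $|\theta_j^*|>2\lambda$ for all $j\in J(\theta^*)$. With probability at least $1-3M^{-9}$, we have $\operatorname{sign}(\tilde\theta_j)=\operatorname{sign}(\theta_j^*)$ for all $j$ and all $\hat\theta\in\hat\Theta$, where $\operatorname{sign}(0)=0$.
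\end{theo}

\begin{proof}
On the event of Theorem \ref{sup}, $|\hat\theta_j-\theta^*_j|\le\lambda$ for all $j$. If $\theta_j^*=0$, this gives $\tilde\theta_j=0$. Otherwise $|\hat\theta_j|>\lambda$, and $\tilde\theta_j=\hat\theta_j$ has the sign of $\theta_j^*$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} A.~Belloni and V.~Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39 (2011), 82--130.

\bibitem{BRT} P.~Bickel, Y.~Ritov and A.~Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37 (2009), 1705--1732.

\bibitem{CT} E.~Cand\`es and T.~Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35 (2007), 2313--2351.

\bibitem{FRS} D.~Foster, A.~Rakhlin and K.~Sridharan. Adaptive online learning. arXiv:1508.05170, 2015.

\bibitem{KRV} V.~Kanade, P.~Rebeschini and T.~Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

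\bibitem{LR} G.~Lecu\'e and P.~Rigollet. Optimal learning with $Q$-aggregation. \emph{Ann. Statist.} 42 (2014), 211--224.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134, 2015.

\bibitem{L08} K.~Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. \emph{Electron. J. Stat.} 2 (2008), 90--102.

\bibitem{L} K.~Lounici. High-dimensional stochastic optimization with the generalized Dantzig estimator. arXiv:0811.2281, 2008.

\bibitem{MZ} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4 (2003), 839--860.

\bibitem{N} Y.~Nishiyama. Oracle high-dimensional $M$-estimation via orthogonal projection and scale-adaptive reparameterization. arXiv:2609.19558, 2026.

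\bibitem{P} D.~Panchenko. Symmetrization approach to concentration inequalities for empirical processes. \emph{Ann. Probab.} 31 (2003), 2068--2081.

\bibitem{G07} S.~van de Geer. On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. \emph{IMS Lecture Notes Monogr. Ser.} 55 (2007), 121--134.

\bibitem{G08} S.~van de Geer. High-dimensional generalized linear models and the Lasso. \emph{Ann. Statist.} 36 (2008), 614--645.

\bibitem{G12} S.~van de Geer. Generic chaining and the $\ell_1$-penalty. arXiv:1205.3703, 2012.

\end{thebibliography}

\end{document}
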